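# Explicit and nearly optimal convergence rates for the Jacobian of unrolled ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning differentiates through $N$ iterations of ISTA. Malézieux, Moreau and Kowalski showed that the resulting Jacobian converges once the support of the sparse code is found, and that it may be unstable before. We bound the size and the duration of this instability. Consider any dictionary whose atoms have slightly random norms, for instance a Gaussian perturbation of an arbitrary overcomplete matrix. With probability $1-\delta$, the Jacobian error obeys an exponential bound at every depth, with an explicit time scale that is polynomial in the problem parameters and linear in $1/\delta$. No condition number, margin or identification time appears, and the gradient obeys a bound with twice the exponent. A lower bound shows that the time scale and the peak error are optimal for this class of dictionaries up to logarithms. We also prove that, for every dictionary, the error of the unrolled gradient is controlled by the error of the sparse code at depth $N/2$.

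## 1 Introduction

Many signals, from image patches to brain recordings, are well described by a few recurring patterns. Dictionary learning estimates these patterns, called atoms, as the columns $d_1,\dots,d_n$ of a matrix $D\in\mathbb R^{m\times n}$. In its Lasso form, a signal $y\in\mathbb R^m$ contributes the cost

$$G(D)=\min_{z\in\mathbb R^n}F(z,D),\qquad F(z,D)=\tfrac12\|Dz-y\|^2+\lambda\|z\|_1,\qquad \lambda>0 .$$

Minimizing $G$ is a bi-level problem. In practice the inner solution $z^*$ is replaced by the $N$-th iterate $z_N$ of ISTA (Daubechies et al., 2004). Alternating minimization (AM) then differentiates $F(z_N,D)$ with $z_N$ frozen. Unrolling, which goes back to Gregor & LeCun (2010), also uses the Jacobian $J_N$ of $z_N$ with respect to $D$. On smooth strongly convex problems this doubles the exponent in the convergence rate of the gradient (Ablin et al., 2020).

Malézieux et al. (2022, Theorem 2.4) give a recursion for $J_N$ and identify its limit $J^*$. Their rate holds after the iterates have reached the support of $z^*$. Their bound for earlier iterations assumes that the visited supports contain that of $z^*$, and it depends on the spectra of the corresponding submatrices. It does not tell how many iterations are needed.

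Other analyses leave this question open for overcomplete dictionaries. The rates of Bertrand et al. (2020; 2022) and Mehmood & Ochs (2022; 2024) start after an unspecified identification time. Bolte et al. (2022) treat non-smooth contractions, and their results apply to the Lasso locally. The closest non-asymptotic bound is that of Grazzi et al. (2024). It requires a global contraction, which for ISTA means an injective $D$, and it depends on the distance to the nearest kink. Scieur et al. (2022) and Mehmood et al. (2026) study the transient growth of the Jacobian error for quadratics and smooth contractions. Tolooshams & Ba (2022) obtain the support in one step, under incoherence, a sparse generative model, an accurate dictionary and tuned thresholds.

We remove the unknown quantities by a smoothed analysis in the sense of Spielman & Teng (2004). Section 2 first bounds the Jacobian and the gradient error for every dictionary, with no assumption on the supports. It then gives the main result, Theorem 2.5: for a randomly perturbed dictionary, $J_N$ approximates $J^*$ after an explicit polynomial number of iterations. To our knowledge, this is the first such guarantee that needs neither injectivity nor incoherence. Section 3 shows that the bounds are nearly optimal, and that $J_N$ can fail to converge in mean although it converges almost surely.

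## 2 Finite-depth analysis of unrolled dictionary learning

Fix a signal $y\ne0$. Let $L$ be the squared spectral norm of $D$, and let $\tau\in(0,1/L]$ be the step size, which is held constant under differentiation. With $ST$ the soft-thresholding operator, ISTA reads

$$z_0=0,\qquad z_{k+1}=ST_{\tau\lambda}(z_k-\tau D^\top r_k),\qquad r_k=Dz_k-y .$$

Write $H=D^\top D$ and $M=I-\tau H$. Let $P_k$ be the coordinate projection on the support $S_k$ of $z_k$. In a direction $E\in\mathbb R^{m\times n}$, the recursion of Malézieux et al. is

$$J_0=0,\qquad J_{k+1}[E]=P_{k+1}\big(MJ_k[E]-\tau v_k[E]\big),\qquad v_k[E]=E^\top r_k+D^\top Ez_k . \tag{1}$$

For a minimizer $z^*$, define $r^*$, $S^*$ and $v^*$ in the same way. When $D_{S^*}$ is injective, $J^*[E]$ equals $-(D_{S^*}^\top D_{S^*})^{-1}v^*[E]_{S^*}$ on $S^*$ and zero elsewhere. The target gradient and its estimates by AM and by unrolling are

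$$g^*=r^*z^{*\top},\qquad g^1_N=r_Nz_N^\top,\qquad g^2_N=g^1_N+J_N^+\xi,\quad \xi\in\partial_1F(z_N,D).$$

Here $J_N^+$ is the adjoint of $J_N$. The choice of $\xi$ is irrelevant, because all subgradients agree on $S_N$. If $z^*$ is unique, then $g^*=\nabla G(D)$ by Danskin's theorem. Directions and gradients carry the Frobenius norm, and Jacobians carry the induced operator norm.

The bounds involve the dimensionless ratio

$$\beta=\frac{\|y\|^2}{\tau\lambda^2}.$$

We assume $\beta\ge1$, since otherwise $\|D^\top y\|_\infty<\lambda$ and $z_N=z^*=0$. Appendix A contains all the proofs.

**Gradient estimation outside the support.** Our first result holds for every dictionary.

**Proposition 2.1.** *Let $z^*$ be any minimizer and $B_N=\|r^*\|+3\|z^*\|/\sqrt{\tau N}$. For all $0\le k<N$,*

$$\|J_N\|\le\tau N B_N,\qquad \|g^2_N-g^1_N\|\le\frac{N}{N-k}\,B_N\,\|z_k-z^*\| , \tag{2}$$

$$\|g^2_N-g^*\|\le 3B_N\,\|z_{\lfloor N/2\rfloor}-z^*\| . \tag{3}$$

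The Jacobian grows at most linearly, and it multiplies a subgradient of size $O(1/N)$. The gradient of unrolled ISTA is therefore bounded uniformly in depth, whatever the conditioning. Taking $z^*=\lim z_N$ in (3) shows that it always converges.

**Random dictionaries.** No rate can hold uniformly over all dictionaries, because two atoms may be almost tied (see Section 3). Malézieux et al. obtain uniqueness of $z^*$ by drawing $D$ from a continuous distribution. We use a quantitative hypothesis that concerns only the norms of the atoms.

**Definition 2.2.** *Let $\phi\ge1$. A random dictionary with nonzero atoms is $\phi$-diffuse if, for each $i$, the law of $\log\|d_i\|$ given $d_i/\|d_i\|$ and $(d_j)_{j\ne i}$ has a density bounded by $\phi$.*

The directions are arbitrary and may coincide. Any fixed dictionary with nonzero atoms becomes $\phi$-diffuse when its atoms are multiplied by $e^{t_i}$, with $t_i$ independent and uniform on $[0,1/\phi]$. This amounts to reweighting the penalty, as in the randomized Lasso of Meinshausen & Bühlmann (2010), and it changes $G$ by a factor of at most $e^{1/\phi}$. The definition also covers the Gaussian perturbations used in the Jacobian experiments of Malézieux et al.

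**Proposition 2.3.** *Let $D=\bar D+\sigma W$, where $\bar D$ is any matrix, $\sigma>0$, and $W$ has independent standard Gaussian entries. Then $D$ is $\phi$-diffuse with $\phi=\max_i\|\bar d_i\|/\sigma+2\sqrt m$.*

The central step is that this randomness conditions the Lasso on a whole sublevel set, which contains the entire trajectory of ISTA.

**Proposition 2.4.** *Let $D$ be $\phi$-diffuse, $\delta\in(0,1)$ and $\eta=\delta/(5n\phi)$. With probability at least $1-\delta$, the minimizer $z^*$ is unique and the following hold.*

*(a) Whenever $F(z,D)\le F(0,D)$,*
$$\|z-z^*\|^2\le \frac{108\,n\phi\log(2n)\,\|y\|^2}{\lambda^2\delta}\,\big(F(z,D)-G(D)\big).$$

*(b) $|d_i^\top r^*|\le(1-\eta)\lambda$ for $i\notin S^*$, and $\|d_i\|^2|z_i^*|\ge\eta\lambda$ for $i\in S^*$.*

Quadratic growth of the Lasso is known with constants of Hoffman type (Bolte et al., 2017). Generic quadratic growth under linear perturbations is known qualitatively (Drusvyatskiy et al., 2016). Our proof varies one weight at a time, as in the isolation lemmas of Mulmuley et al. (1987) and Beier & Vöcking (2006). It then applies a maximal inequality to the second derivative of the optimal value, which avoids a union bound over the $2^n$ supports. Related probabilistic estimates exist for the stability of the Lasso support (Bastounis et al., 2023) and for error bounds in matrix games (Anagnostides & Sandholm, 2024).

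**Convergence of the Jacobian.** The two propositions 2.1 and 2.4 combine into the main result.

**Theorem 2.5.** *Let $D$ be $\phi$-diffuse and $\delta\in(0,1)$. With probability at least $1-\delta$, the minimizer is unique, $D_{S^*}$ is injective, and the following holds for every step size $\tau\le 1/L$ and every $N\ge1$. With*

$$T=\frac{120\,n\log(2n)\,\phi\,\beta}{\delta},$$

*we have*

$$\|z_N-z^*\|\le\|z^*\|\,e^{-N/T}, \tag{4}$$

$$\|J_N-J^*\|\le 2\tau\|y\|\,T\log T\cdot\min\{1,\;Te^{-N/T}\}, \tag{5}$$

$$\|g^2_N-g^*\|\le\|y\|\,\|z^*\|\,T^3e^{-2N/T}. \tag{6}$$

*Moreover, $z_N$ and $z^*$ have the same signs for all $N\ge T\log T$.*

The unstable phase thus lasts at most $T\log T$ iterations, and the error never exceeds $2\tau\|y\|T\log T$. It is below $\varepsilon\tau\|y\|$ once $N\ge T\log(T^3/\varepsilon)$. For a Gaussian perturbation of any unit-norm dictionary and $\tau=1/L$,

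$$T=120\,n\log(2n)\Big(\frac1\sigma+2\sqrt m\Big)\frac{L\|y\|^2}{\lambda^2\delta}.$$

Letting $\delta\to0$ in this model recovers the convergence $J_N\to J^*$ for almost every $D$. The last claim of the theorem is an active-set complexity bound in the sense of Nutini et al. (2019), without their strong convexity and margin parameters.

Proposition 2.1 also controls the exceptional event, so the gradient error can be integrated.

**Corollary 2.6.** *Let $D$ be $\phi$-diffuse, and let $\tau$ be deterministic with $\tau L\le1$ almost surely. Put $T_1=120\,n\log(2n)\phi\beta$. For $N\ge\max\{2,\beta\}$,*

$$\mathbb E\|g^2_N-g^*\|\le\frac{12\|y\|^3}{\lambda}\cdot\frac{T_1}{N}.$$

By the triangle inequality, this bound can be averaged over a fixed data set with no loss in the number of signals.

## 3 Optimality of the rates

**Duration and size of the instability.** Collinear atoms already exhibit the worst case.

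**Proposition 3.1.** *Let $m=1$, $n\ge2$ and $\phi\ge1$, and fix $y,\lambda,\tau>0$ with $\beta\ge30n$. Let $d_i=(2\lambda/y)e^{t_i}$, with $t_i$ independent and uniform on $[0,1/\phi]$. Then $D$ is $\phi$-diffuse, $\tau L\le1$, and for every $N\ge n\phi\beta$,*

$$\mathbb P\Big(\|J_N-J^*\|\ge\frac{\tau yN}{9}\Big)\ge\frac{n\phi\beta}{20N}.$$

For $\delta\le1/40$, take $N=\lfloor n\phi\beta/(20\delta)\rfloor=\lfloor T/(2400\log 2n)\rfloor$. With probability at least $\delta$, the error at this depth is at least $\tau yN/9$. In the regime $\beta\ge30n$, both the time scale and the peak in (5) are therefore optimal up to logarithms, jointly in $n$, $\phi$, $\beta$ and $\delta$.

The proposition also gives $\mathbb E\|J_N-J^*\|\ge\tau y\,n\phi\beta/180$ for all large $N$. In this model the Jacobian converges almost surely but not in mean, whereas the gradient converges in both senses.

**Unrolling against AM before identification.** With two atoms, the errors can be computed to leading order.

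**Proposition 3.2.** *Let $m=1$ and $n=2$, and fix $y,\lambda,\tau>0$ with $\beta\ge60$. Let $d_1\in[2\lambda/y,\,2e\lambda/y]$, $\zeta=(y-\lambda/d_1)/d_1$ and $w=\frac\zeta2(-1,1)^\top$. For $s\in(0,1)$, define $d_2$ by $d_1/d_2=1+s\zeta/(\tau\lambda N)$. Then, for fixed $\alpha\in(0,1]$ and $N\to\infty$,*

$$z_{\lfloor\alpha N\rfloor}-z^*=(1-\alpha s)w+o(1),$$

$$g^1_N-g^*=(1-s)\,r^*w^\top+o(1),\qquad g^2_N-g^*=(1-2s)\,r^*w^\top+o(1),$$

*uniformly in $d_1$ and in $s$ bounded away from $1$.*

To leading order, $s$ is the depth divided by the identification time. In this example unrolling reduces the error twice as fast as AM and then overshoots. It is better for $s<2/3$ and worse for $2/3<s<1$.

For $k=\lfloor\alpha N\rfloor$ with $\alpha<1$, the ratio of the two sides of the gradient bound in (2) tends to $s(1-\alpha)/(1-\alpha s)$. This approaches $1$ as $s\to1$, so the constant in that bound is sharp. Finally, in the model of Proposition 3.1 with $n=2$, the event $s\le1/4$ has probability of order $1/N$. The rate $1/N$ in Corollary 2.6 is thus optimal as well.

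## 4 Conclusion

A small random perturbation of the dictionary turns the asymptotic convergence of the unrolled Jacobian into an explicit guarantee at every depth. The instability before support identification has polynomial size and duration, and we determined both up to logarithms for $\phi$-diffuse dictionaries. For every dictionary, the unrolled gradient remains bounded.

The analysis is limited to ISTA. Theorem 2.5 does not cover atoms that are renormalized exactly after the perturbation, and its constants are too large to prescribe a practical depth. The lower bound uses collinear atoms, so better rates may hold for incoherent dictionaries. The advantage of unrolling in early iterations is established here only on an example.

## A Proofs of the results

We write $F(z)=F(z,D)$ and set

$$\Delta(z)=F(z)-G(D),\qquad \Delta_k=\Delta(z_k),\qquad x_k=z_k-z^*,\qquad R=\frac{\|y\|^2}{2\lambda}.$$

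Since $F(z^*)\le F(0)=\lambda R$, we have $\|r^*\|\le\|y\|$ and $\|z^*\|\le R=\frac12\sqrt{\tau\beta}\,\|y\|$. Hence

$$B_N\le\|y\|\big(1+\tfrac32\sqrt{\beta/N}\big). \tag{7}$$

The optimality conditions are $|d_j^\top r^*|\le\lambda$ for all $j$, and $d_j^\top r^*=-\lambda\operatorname{sign}z_j^*$ on $S^*$. They give

$$\Delta(z)=\tfrac12\|D(z-z^*)\|^2+\sum_j\big(\lambda|z_j|+z_jd_j^\top r^*\big), \tag{8}$$

and every term on the right is nonnegative.

### A.1 Proof of Proposition 2.1

*Forward pass.* We adapt the proximal point estimate of Güler (1991). Note that $0\preceq M\preceq I$, and put $\|x\|_M^2=\langle x,Mx\rangle$ and $\ell_j=\|z_j-z_{j-1}\|_M$. The optimality condition of the thresholding step reads

$$\xi_j:=M(z_{j-1}-z_j)/\tau\in\partial F(z_j).$$

Monotonicity of $\partial F$ gives $\ell_{j+1}^2\le\langle M(z_j-z_{j-1}),z_{j+1}-z_j\rangle$, so $\ell_{j+1}\le\ell_j$. Convexity gives $\tau(\Delta_{j-1}-\Delta_j)\ge\ell_j^2$. Since the smooth part of $F$ is quadratic, we also have $\Delta_j\le\langle\xi_j,x_j\rangle-\frac12\|Dx_j\|^2$. Substituting $2\tau\langle\xi_j,x_j\rangle=\|x_{j-1}\|_M^2-\|x_j\|_M^2-\ell_j^2$ yields

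$$\|x_j\|^2+2\tau\Delta_j+\ell_j^2+\tau\|Dx_{j-1}\|^2\le\|x_{j-1}\|^2. \tag{9}$$

In particular, $\|x_j\|$ is nonincreasing, $\|z_j\|\le2\|z^*\|$, and $\tau\sum_{j\ge0}\|Dx_j\|^2\le\|z^*\|^2$.

Sum (9) over $k<j\le N$. Using $\tau\Delta_j\ge(N-j)\ell_N^2$ and $\ell_j\ge\ell_N$, we obtain $(N-k)^2\ell_N^2\le\|x_k\|^2$. Using $\Delta_j\ge\Delta_N$ instead, we obtain $2\tau(N-k)\Delta_N\le\|x_k\|^2$. Now $\tau\|\xi_N\|\le\ell_N$ because $M^2\preceq M$, and $\|Dx_N\|^2\le2\Delta_N$ by (8). Therefore

$$\|\xi_N\|\le\frac{\|x_k\|}{\tau(N-k)},\qquad \|Dx_N\|\le\frac{\|x_k\|}{\sqrt{\tau(N-k)}}. \tag{10}$$

*Backward pass.* Given $p\in\mathbb R^n$, let $a_N=P_Np$ and $a_j=P_jMa_{j+1}$ for $0\le j<N$. Transposing (1) gives

$$J_N^+p=-\tau\sum_{j=1}^N\big(r_{j-1}a_j^\top+Da_j\,z_{j-1}^\top\big). \tag{11}$$

Whatever the supports, $\|a_{j-1}\|^2\le\|Ma_j\|^2\le\|a_j\|^2-\tau\|Da_j\|^2$. Thus $\|a_j\|\le\|p\|$ and $\tau\sum_{j=1}^N\|Da_j\|^2\le\|p\|^2$. Writing $r_{j-1}=r^*+Dx_{j-1}$ in (11) and applying the Cauchy–Schwarz inequality,

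$$\|J_N^+p\|\le\big(\tau N\|r^*\|+\sqrt{\tau N}\|z^*\|+2\sqrt{\tau N}\|z^*\|\big)\|p\|=\tau NB_N\|p\| .$$

This is the first bound in (2). The second follows from $g^2_N-g^1_N=J_N^+\xi_N$ and (10).

For (3), take $k=\lfloor N/2\rfloor$. Then (2) gives $\|g^2_N-g^1_N\|\le2B_N\|x_k\|$. Moreover $g^1_N-g^*=r^*x_N^\top+Dx_Nz_N^\top$, and by (10) its norm is at most $\big(\|r^*\|+2\sqrt2\|z^*\|/\sqrt{\tau N}\big)\|x_k\|\le B_N\|x_k\|$. ∎

### A.2 Proof of Proposition 2.3

The atoms are independent. Given $d_i/\|d_i\|=\omega$, the variable $t=\log(\|d_i\|/\sigma)$ has a density proportional to $e^{h(t)}$, where

$$h(t)=mt-\tfrac12e^{2t}+ae^t,\qquad a=\langle\bar d_i,\omega\rangle/\sigma .$$

Let $s_0\le|a|+\sqrt m$ be the positive root of $s^2-as-m$. Then $h'(t)=(s_0-e^t)(e^t+m/s_0)$, so $h$ is maximal at $t_0=\log s_0$. For $t\le t_0$ we have $h'(t)\le c(t_0-t)$ with $c=s_0^2+m$. Hence

$$\int e^{h(t)-h(t_0)}dt\ge\int_0^\infty e^{-cu^2/2}du\ge c^{-1/2}.$$

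The density is therefore at most $\sqrt c\le|a|+2\sqrt m$. ∎

### A.3 Proof of Proposition 2.4

We use the one-dimensional Hardy–Littlewood inequality. For a finite positive measure $\varrho$ on $\mathbb R$, let $\mathcal M\varrho(t)$ be the supremum of $\varrho(I)/|I|$ over intervals $I\ni t$ of positive length. Then $\{\mathcal M\varrho>u\}$ has Lebesgue measure at most $2\varrho(\mathbb R)/u$. We also use the elementary bound

$$\log\frac{1+h}{1-h}\le2.2\,h\qquad(0<h\le\tfrac12). \tag{12}$$

Let $\Gamma_i\in[0,\infty]$ be the smallest constant such that $(z_i-z_i^*)^2\le\Gamma_i\Delta(z)$ for every minimizer $z^*$ and every $z$ with $F(z)\le F(0)$. We set $\Gamma_i=\infty$ if no finite constant works. This is a semialgebraic, hence measurable, function of $D$.

*Step 1: the optimal value as a function of one weight.* Condition on $\omega=d_i/\|d_i\|$ and on the other atoms $D_{-i}$. For $u>0$, define

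$$\psi(u)=\min_{c\in\mathbb R,\;z_{-i}}\ \tfrac12\|c\,\omega+D_{-i}z_{-i}-y\|^2+\lambda\|z_{-i}\|_1+u|c| .$$

This function does not depend on $\|d_i\|$. It is concave and nondecreasing, with values in $[0,\lambda R]$. Its right derivative $\psi'$ is nonincreasing and tends to $0$ at infinity.

Let $\varrho$ be the image under $\log$ of the positive measure $-u\,d\psi'(u)/\lambda$. By Tonelli's theorem,

$$\varrho(\mathbb R)=\frac1\lambda\int_0^\infty\psi'(u)\,du\le R .$$

Set $\theta=\lambda/\|d_i\|$, so that $G(D)=\psi(\theta)$. Testing the minimum with $c=\|d_i\|z_i$ gives, for every $z$ and every $u>0$,

$$\psi(u)\le\psi(\theta)+\Delta(z)+(u-\theta)\lambda|z_i|/\theta .$$

Take $u=(1\pm h)\theta$ with $0<h\le\frac12$. By concavity,

$$\frac\theta\lambda\psi'\big((1+h)\theta\big)-\frac{\Delta(z)}{\lambda h}\le|z_i|\le\frac\theta\lambda\psi'\big((1-h)\theta\big)+\frac{\Delta(z)}{\lambda h}. \tag{13}$$

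The same inequalities hold for every minimizer $z^*$, with $\Delta=0$. On the interval $[(1-h)\theta,(1+h)\theta]$ we have $\theta/u\le2$, so (12) gives

$$\frac\theta\lambda\Big(\psi'\big((1-h)\theta\big)-\psi'\big((1+h)\theta\big)\Big)\le4.4\,h\,\mathcal M\varrho(\log\theta). \tag{14}$$

*Step 2: growth in one coordinate.* Let $K=\max\{4.4\,\mathcal M\varrho(\log\theta),\,6R\}$, and suppose that $K$ is finite. If $z_iz_i^*<0$, then (8) gives $2|z_i|\le\Delta(z)/\lambda$. In all cases, (13) and (14) therefore yield

$$|z_i-z_i^*|\le\big||z_i|-|z_i^*|\big|+\frac{\Delta(z)}\lambda\le Kh+\frac{3\Delta(z)}{2\lambda h}.$$

If $F(z)\le F(0)$, then $\Delta(z)\le\lambda R$, and $h=\sqrt{3\Delta(z)/(2\lambda K)}$ is at most $\frac12$. We take this value of $h$, or let $h\to0$ when $\Delta(z)=0$. This shows that $\Gamma_i\le6K/\lambda$.

The variable $\log\theta$ has conditional density at most $\phi$. For $u\ge36R/\lambda$, the maximal inequality gives $\mathbb P(\Gamma_i>u)\le52.8\,\phi R/(\lambda u)$. Consequently,

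$$\mathbb P(\Gamma_i>u)\le A/u\quad\text{for all }u>0,\qquad A=\frac{54\phi R}{\lambda}=\frac{27\phi\|y\|^2}{\lambda^2},$$

because the right-hand side exceeds $1$ when $u<36R/\lambda$.

*Step 3: summation.* We follow Stein & Weiss (1969). For $u>0$, let $Y_i=(\min\{\Gamma_i,u\}-u/(2n))_+$. Then

$$\mathbb EY_i=\int_{u/(2n)}^u\mathbb P(\Gamma_i>t)\,dt\le A\log(2n).$$

If $\sum_i\Gamma_i>u$, then $\sum_iY_i\ge u/2$. By Markov's inequality, this has probability at most $2nA\log(2n)/u$. Taking $u=4nA\log(2n)/\delta$ proves (a), for every minimizer $z^*$, outside an event of probability at most $\delta/2$. Uniqueness follows from (a).

*Step 4: margins.* Let $r^{(i)}$ be the optimal residual of the Lasso without atom $i$, and let $b_i=|d_i^\top r^{(i)}|=\|d_i\|\,|\omega^\top r^{(i)}|$. Under the conditioning of Step 1, the event $|b_i-\lambda|<\eta\lambda$ is either empty or confines $\log\|d_i\|$ to an interval. By (12), that interval has length at most $2.2\eta$. Outside an event of probability at most $2.2n\phi\eta\le\delta/2$, we thus have $|b_i-\lambda|\ge\eta\lambda$ for all $i$.

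If $z_i^*=0$, then $r^*=r^{(i)}$ and $b_i\le\lambda$, so $|d_i^\top r^*|\le(1-\eta)\lambda$.

If $z_i^*\ne0$, then $r^*$ is the optimal residual of the Lasso without atom $i$ for the signal $y-d_iz_i^*$. Up to sign, a Lasso residual is the Euclidean projection of the signal on the dual feasible polyhedron (Tibshirani & Taylor, 2012). It is therefore 1-Lipschitz in the signal, and $\|r^*-r^{(i)}\|\le\|d_i\||z_i^*|$. Since $|d_i^\top r^*|=\lambda$, we get $\eta\lambda\le|b_i-\lambda|\le\|d_i\|^2|z_i^*|$. ∎

### A.4 Proof of Theorem 2.5

We work on the event of Proposition 2.4, which does not depend on $\tau$. If $z^*=0$, all iterates, Jacobians and gradients vanish, so assume $z^*\ne0$. The constant in (a) equals $0.9\,\tau T$, and

$$T\ge80\,n\phi\beta/\delta\ge80\beta\ge80 .$$

*Codes.* Since $F(z_k)\le F(0)$, inequality (9) and (a) give $\big(1+\frac{20}{9T}\big)\|x_k\|^2\le\|x_{k-1}\|^2$. For $T\ge80$ we have $1+\frac{20}{9T}\ge e^{2/T}$. This proves (4).

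*Conditioning on the support.* Let $\mu$ be the smallest eigenvalue of $D_{S^*}^\top D_{S^*}$. For small $x$ supported on $S^*$, (8) gives $\Delta(z^*+x)=\frac12\|Dx\|^2$. Also $F(z^*+x)\le F(0)$, because $F(z^*)<F(0)$ by uniqueness. Thus (a) implies $\tau\mu\ge2/T$. In particular $D_{S^*}$ is injective, and

$$\|J^*\|\le\frac{\|r^*\|}\mu+\frac{\|z^*\|}{\sqrt\mu}\le\tau\|y\|\Big(\frac T2+\sqrt{\frac{\beta T}8}\Big)\le\tau\|y\|T .$$

*Signs.* Let $u^*=z^*-\tau D^\top r^*$. Then $z^*=ST_{\tau\lambda}(u^*)$ and $z_N=ST_{\tau\lambda}(u^*+Mx_{N-1})$. By (b) and $\tau\|d_i\|^2\le1$, every coordinate satisfies $\big||u_i^*|-\tau\lambda\big|\ge\tau\lambda\eta$.

Put $N_1=\lfloor T\log T\rfloor$. For $N\ge N_1$, (4) gives

$$\|Mx_{N-1}\|\le\frac{Re^{2/T}}T<\frac{2R}T=\frac{\tau\lambda\beta}T<\tau\lambda\eta .$$

Hence $z_N$ and $z^*$ have the same signs for $N\ge N_1$.

*Jacobian.* Let $X_k=J_k-J^*$. For $k\le N_1$, we combine (2), (7) and the bound on $\|J^*\|$. Since $\log T\ge4$ and $\beta\le T/80$,

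$$\|X_k\|\le\tau\|y\|\big(k+\tfrac32\sqrt{\beta k}+T\big)\le2\tau\|y\|\,T\log T. \tag{15}$$

Let $P$ be the projection on $S^*$. We have $J^*=P(MJ^*-\tau v^*)$, so for $k\ge N_1$,

$$X_{k+1}=PMPX_k-\tau P(v_k-v^*).$$

Here $\|PMP\|=1-\tau\mu\le e^{-2/T}$, and $\|v_k-v^*\|\le2\sqrt L\|x_k\|\le\|y\|\sqrt\beta\,e^{-k/T}$. The numbers $Q_k=e^{k/T}\|X_k\|/(\tau\|y\|)$ thus satisfy

$$Q_{k+1}\le e^{-1/T}Q_k+e^{1/T}\sqrt\beta\qquad(k\ge N_1).$$

The fixed point of this recursion is $e^{1/T}\sqrt\beta/(1-e^{-1/T})\le2(T+1)\sqrt\beta\le T^2$. By (15), $Q_k\le2T^2\log T$ for $k\le N_1$, and by induction this holds for all $k$. Together with (15), it proves (5).

*Gradient.* For $N<N_1$, we have $T^2e^{-2N/T}\ge1$. By (3) and (7), $\|g^2_N-g^*\|\le7.5\sqrt\beta\,\|y\|\|z^*\|\le T\|y\|\|z^*\|$, which gives (6).

For $N\ge N_1$, both $x_N$ and $J_N[E]$ are supported on $S^*$, where $\xi_N$ agrees with $Hx_N$. Therefore

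$$\langle g^2_N-g^*,E\rangle=\langle x_N,\;v^*[E]+HJ_N[E]\rangle+\langle Dx_N,Ex_N\rangle .$$

Since $v^*[E]+HJ^*[E]$ vanishes on $S^*$, the first term equals $\langle Hx_N,X_N[E]\rangle$. It follows that

$$\|g^2_N-g^*\|\le\frac{\|x_N\|\|X_N\|}\tau+\frac{\|x_N\|^2}{\sqrt\tau}\le\|y\|\|z^*\|\Big(2T^2\log T+\frac{\sqrt\beta}2\Big)e^{-2N/T}.$$

The bracket is at most $T^3$. ∎

### A.5 Proof of Corollary 2.6

The minimizer is almost surely unique, and $\|x_k\|\le R$. For $k\ge1$ and $u\in(0,1)$, apply (4) with $\delta=(T_1/k)\log(1/u)$. This gives

$$\mathbb P(\|x_k\|>Ru)\le(T_1/k)\log(1/u),$$

and the inequality is trivial when $\delta\ge1$. Integrating over $u$ yields $\mathbb E\|x_k\|\le RT_1/k$. We conclude with (3), using $B_N\le\frac52\|y\|$ and $\lfloor N/2\rfloor\ge N/3$. ∎

### A.6 Proofs of Propositions 3.1 and 3.2

Both proofs rely on the following description of ISTA in dimension one.

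**Lemma A.1.** *Let $m=1$, $d_1>d_2\ge\dots\ge d_n>0$, $d_1y>\lambda$ and $\tau L\le1$. Put $\zeta=(y-\lambda/d_1)/d_1$. Then $z^*=(\zeta,0,\dots,0)$, and $-r_k\ge\lambda/d_1$ for all $k$. If*

$$\lambda\,(d_1/d_2-1)\,(\tau N+d_1^{-2})<\zeta, \tag{16}$$

*then the first two coordinates of $z_k$ are positive for $1\le k\le N$.*

*Proof.* The formula for $z^*$ follows from the optimality conditions. Let $\nu_k=-r_k$. Suppose that $z_k\ge0$ and $\nu_k\ge\lambda/d_1$, as is the case for $k=0$. Then

$$z_{k+1,i}=\big(z_{k,i}+\tau(d_i\nu_k-\lambda)\big)_+\le z_{k,i}+\tau d_i(\nu_k-\lambda/d_1).$$

Hence $z_{k+1}\ge0$ and $\nu_{k+1}\ge\nu_k-\tau L(\nu_k-\lambda/d_1)\ge\lambda/d_1$. The displayed update is thus valid for all $k$. It shows that $z_{k,1}>0$ for $k\ge1$, and that $z_{k,i}$ is nonincreasing in $i$.

For $k\ge1$, separating the coordinates in $S_k$ from the others gives

$$\nu_k-\nu_{k+1}\ge\tau\sum_{i\in S_k}d_i(d_i\nu_k-\lambda),\qquad \nu_{k-1}-\nu_k\le\tau\sum_{i\in S_k}d_i(d_i\nu_{k-1}-\lambda).$$

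Subtracting, we get $\nu_k-\nu_{k+1}\ge\big(1-\tau\sum_{i\in S_k}d_i^2\big)(\nu_{k-1}-\nu_k)$. Since $\nu_0\ge\nu_1$, the sequence $\nu_k$ is nonincreasing. If $z_{k,i}=0$ for some $k\ge1$, then $d_i\nu_{k-1}\le\lambda$, so this coordinate remains zero afterwards. It therefore suffices to show that $z_{N,2}>0$.

Suppose that $z_{N,2}=0$. We have $z_{N,1}=\tau\sum_{k<N}(d_1\nu_k-\lambda)$ and $0\ge\tau\sum_{k<N}(d_2\nu_k-\lambda)$, so

$$z_{N,1}\le\tau N\lambda(d_1/d_2-1).$$

All the other coordinates of $z_N$ vanish, so we also have

$$z_{N,1}\ge\tau N(d_1\nu_N-\lambda)=\tau Nd_1^2(\zeta-z_{N,1}).$$

Together, these two inequalities contradict (16). ∎

**Proof of Proposition 3.1.** The dictionary is $\phi$-diffuse by construction, and $\tau L\le4e^2n/\beta\le1$. Relabel the atoms in decreasing order, and let $\gamma=\beta/(10N)$. The gap between the two largest $t_i$ is at most $\gamma$ with probability

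$$1-(1-\phi\gamma)^n\ge\frac{n\phi\gamma}2=\frac{n\phi\beta}{20N},$$

where we used $n\phi\gamma\le1$.

On this event, $d_1/d_2-1\le e^\gamma-1\le\beta/(9N)$. Also $d_1^{-2}\le\tau\beta/4\le\tau N/4$. The left side of (16) is therefore at most $\frac5{36}y^2/\lambda$. With $q=d_1y/\lambda\in[2,2e]$, its right side is $\frac{q-1}{q^2}y^2/\lambda\ge\frac17y^2/\lambda$. So Lemma A.1 applies.

Take $E=(1,0,\dots,0)$ and the linear form $\Lambda(x)=x_1-(d_1/d_2)x_2$ on $\mathbb R^n$, which vanishes on the range of $D^\top$. The first two coordinates are active up to time $N$, so (1) gives $\Lambda(J_{k+1}[E])=\Lambda(J_k[E])-\tau r_k$ for $k<N$. Hence

$$\Lambda(J_N[E])\ge\frac{\tau N\lambda}{d_1}\ge\frac{\tau Ny}{2e},\qquad\text{whereas}\qquad \Lambda(J^*[E])=-\frac{y-2\lambda/d_1}{d_1^2}\le0 .$$

Finally, $\|\Lambda\|\le\sqrt{1+e^{0.2}}$ and $2e\sqrt{1+e^{0.2}}<9$. ∎

**Proof of Proposition 3.2.** Condition (16) holds for large $N$, so both coordinates are positive at times $1,\dots,N$. Let $p_k=D^\top r_k+\lambda(1,1)^\top$. For $k<N$ we have $z_{k+1}=z_k-\tau p_k$ and $p_{k+1}=Mp_k$.

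Decompose $p_0=p^\perp+p^\parallel$, with $p^\perp\in\ker D$ and $p^\parallel$ in the range of $D^\top$. Let $\rho=1-\tau L$, which is nonnegative and bounded away from $1$. For $k\le N$,

$$p_k=p^\perp+\rho^kp^\parallel,\qquad z_k=-\tau kp^\perp-(1-\rho^k)p^\parallel/L,\qquad p^\perp=\frac{\lambda(d_1-d_2)}L(-d_2,d_1)^\top .$$

As $N\to\infty$, we have $\tau Np^\perp=sw+o(1)$ and $-p^\parallel/L=\frac\zeta2(1,1)^\top+o(1)=z^*+w+o(1)$. This proves the expansion of $z_{\lfloor\alpha N\rfloor}$. It also gives $r_k=r^*+O(\rho^k)+o(1)$ uniformly in $k\le N$, and hence the expansion of $g^1_N$.

The gradient of $F$ at $z_N$ is $p_N$. In (11) with $p=p_N$, the adjoint states are $a_j=p^\perp+\rho^{2N-j}p^\parallel$ for $1\le j\le N$. Since $Dp^\perp=0$,

$$g^2_N-g^1_N=-\tau N\,r^*(p^\perp)^\top+o(1)=-s\,r^*w^\top+o(1).$$

All the remainders are uniform, because $d_1$ ranges over a compact interval and $d_1-d_2=O(1/N)$. ∎
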